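# Ranking Features With Interactions of Any Order in Root-Cause Models: How Redundancy Sets the Statistical Query Complexity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Rankings built on pairwise dependence miss interactions, while exhaustive search for an interaction among $k$ of $p$ features takes order $p^k$ steps. This article shows that redundancy among features can replace search. We assume that the features are discrete, and that the features and the quality variable are independent given a hidden root-cause state with at most $K$ values. The benchmark is the information in the best $k$ features that survive the worst-case loss of $f$ features. Fix $k$, the accuracy, the number of levels of the variables, and $\alpha>0$ with $1/\alpha$ not an integer. For large fixed $K$ and $f=\lfloor K^\alpha\rfloor$, the number of statistical queries of small fixed tolerance needed to attain this benchmark has exact order $p^{\min(k,\,2\lceil1/\alpha\rceil)}$. For each fixed $t$, we also give a ranking whose first $O(k\log K/\varepsilon)$ features come within $\varepsilon$ of the benchmark for every quality variable. It requires $f\ge K^{1/t}\,\mathrm{poly}(k,\log K,1/\varepsilon)$, uses a sample logarithmic in $p$, and runs in time $p^{2t}\,\mathrm{poly}(K,k,1/\varepsilon,\log p)$. Rankings based on bivariate distributions can need order $K$ features for the same task.

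**KEYWORDS:** Feature ranking; Interaction; Latent class model; Redundancy; Statistical query

## 1. Introduction

A modern production line records far more features than it has sources of variation. Wang, Du, Zhang, and Shi (2022) began from this observation: root causes are few, each disturbs many features, and their relation to quality may take any form. They asked that a ranking respond to general dependence, and that it be diverse, so that a few leading features cover the root causes. Their sparse distance correlation (SpaDC) method pursues both goals through a convex program. It uses only pairwise statistics, and they left open how to account for interactions and how to scale to many features.

The obstacle is not particular to SpaDC. If quality is the noisy parity of $k$ out of $p$ independent binary features, no $k-1$ features carry any signal, and every known algorithm takes time $p^{\Omega(k)}$. However, this example has no redundancy: losing one relevant sensor destroys the signal. The processes described by Wang et al. are highly redundant. Does that make interactions easier to find, and by how much?

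We answer this question for discrete variables that are independent given a hidden state with at most $K$ values. Redundancy is measured by the number $f$ of features whose loss the signal can survive. We impose no heredity, separation, or identifiability condition. There are two main results.

The first determines the cost of selecting $k$ features. For fixed $k$, $t$, accuracy, and number of levels, redundancy above a constant times $K^{1/t}$ reduces the cost to $O(p^{2t})$ statistical queries, whatever the order of the interactions. Below another constant times $K^{1/t}$, order $p^{\min(k,2t+2)}$ queries are necessary. Thus, the exponent of $p$ is a staircase in $\log K/\log f$, and each step is located up to a constant factor in $f$.

The second gives a ranking that, for fixed $t$, is polynomial in all parameters and has the same threshold $K^{1/t}$ up to logarithmic factors in $K$. A linear program matches each product with others that behave like its replicates, and the features are ranked from these matches. The top $m$ features fall short of the best surviving $k$ features by at most $k\log K/m+\varepsilon$ in mutual information. Under the usual hardness hypothesis for noisy sparse parity, the list length $k\log K$ is optimal in order for polynomial-time methods.

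Section 2 discusses earlier work, and Section 3 develops the ranking procedure. Section 4 states the main results and their limitations. Section 5 concludes. All proofs appear in the supplementary materials that follow it.

## 2. Literature Review

Distance correlation screening (Li, Zhong, and Zhu 2012) scores features one at a time. The mRMR criterion (Peng, Long, and Ding 2005), HSIC Lasso (Yamada et al. 2014), and SpaDC also penalize pairwise redundancy. Among model-free methods that consider joint effects, the guarantee of Azadkia and Chatterjee (2021) requires that some single feature add information at each step. Liu and Ruan (2020) recover pure interactions of order $k$ from about $p^{2(k-1)}\log p$ observations.

Chen, Hassani, and Krause (2017) studied test selection in the root-cause model used here, with known parameters. For a known model, greedy selection by information gain was analyzed by Krause and Guestrin (2005). Our entropy arguments follow theirs and the pinning arguments of Montanari (2008) and Raghavendra and Tan (2012). Choosing at random among many leading candidates is borrowed from deletion-robust maximization (Kazemi, Zadimoghaddam, and Karbasi 2018).

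With unknown parameters, the model is a mixture of product distributions (Feldman, O'Donnell, and Servedio 2008). Learning the whole mixture by statistical queries requires an exponent of $p$ that grows with $K$ (Chen and Moitra 2019), and methods that identify its components assume separation (Gordon et al. 2023). Moments of order $t$ are known to locate mixture means to within $K^{O(1/t)}$ (Hopkins and Li 2018; Kothari, Steinhardt, and Steurer 2018).

The work closest to our matching step is Diakonikolas et al. (2022). They filter differences of pairs of observations by sum-of-squares programming. For a component of weight $1/K$ with an $s$-sparse mean, they obtain error $K^{O(1/t)}$ from $n=K(ts\log p)^{O(t)}$ observations in time polynomial in $np^t$, with a qualitatively matching lower bound. We share their use of differences and moment bounds. Locating the staircase requires the exact exponents of both $K$ and $p$, which we obtain from linear constraints alone.

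Our lower bound uses the statistical query model of Kearns (1998), the Fourier argument of Blum et al. (1994), and the limited-independence construction of Alon, Babai, and Itai (1986). The scale $K^{1/t}$ is that of Rao's (1947) bound for orthogonal arrays of strength $2t$. To our knowledge, the resulting trade-off for feature selection is new.

## 3. Matched-Replicate Ranking Procedure

### 3.1. The Root-Cause Model

Let $X=(X_1,\dots,X_p)$ be features with values in $[L]=\{1,\dots,L\}$, and let $Y$ be a quality variable. Let $Z$ be an unobserved state with at most $K$ values. Here $p,K,L\ge2$ are known. We assume that

$$X_1,\dots,X_p,Y\ \text{ are independent given } Z.\tag{1}$$

For example, $r$ binary root causes give $K=2^r$. The distribution of $Z$ and all conditional distributions are arbitrary and unknown. Binning real-valued features by a fixed rule preserves (1), and the results then concern the binned features.

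We identify $X_i$ with its indicator vector in $\mathbb R^L$ and write $u_i(z)=\mathbb E[X_i\mid Z=z]$. Entropy $H$ and mutual information $I$ use natural logarithms. The benchmark is

$$I_{k,f}=\min_{|E|\le f}\ \max_{T\subseteq[p]\setminus E,\ |T|\le k} I(Y;X_T).\tag{2}$$

It accounts for every form of joint dependence between $Y$ and $k$ features. If there are $f+1$ disjoint sets of $k$ features, each carrying information at least $I_0$, then $I_{k,f}\ge I_0$. These sets need not resemble one another.

### 3.2. A Dissimilarity Based on Weighted Contrasts

Fix an integer $t\ge1$. A *contrast* is a function

$$\phi(x,x')=\pm\prod_{i\in J}\big(\mathbf 1\{x_i=l_i\}-\mathbf 1\{x_i'=l_i\}\big),$$

where $J\subseteq[p]$, $|J|\in\{2,4,\dots,2t\}$, and $l_i\in[L]$. The set $\Phi$ of contrasts has at most $2(pL)^{2t}$ members. For a probability vector $\beta$ on $\Phi$, let $d_\beta=\sum_\phi\beta_\phi\phi$. Like the distance in SpaDC, $d_\beta$ is linear in its weights. It can be negative, so it is not a metric.

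If two products have the same state, every contrast has mean zero. The procedure rests on a converse, proved in Supplementary material A. If a sufficiently diffuse matching makes all contrasts small on average, then matched products have nearly the same conditional distribution for all but about $K^{1/t}$ features.

### 3.3. The Optimization Problem

Given $\eta\in(0,1)$, set

$$\theta=\frac{\eta^2}{25L},\qquad b=\lceil 8t^2K^{1/t}\theta^{-3}\rceil,\qquad \lambda=b^{-t},\qquad \rho=\frac{\lambda}{8K}.\tag{3}$$

Let $X^{(1)},\dots,X^{(n)}$ be independent observations, with $\rho n$ an integer. We choose matching weights $\Gamma$ by the linear program

$$\min_\Gamma\ \max_{\phi\in\Phi}\ \frac1n\sum_{a,a'}\Gamma_{aa'}\,\phi(X^{(a)},X^{(a')})\quad\text{subject to}\quad 0\le\Gamma_{aa'}\le\frac1{\rho n},\quad \sum_{a'}\Gamma_{aa'}=1.\tag{4}$$

Problem (4) is a zero-sum game between $\Gamma$ and $\beta$ with payoffs in $[-1,1]$. The best response to $\beta$ matches each observation to its $\rho n$ nearest neighbors under $d_\beta$. If $\beta$ is updated by exponential weights, the average response is within $\lambda/2$ of optimal after $O(\lambda^{-2}\log|\Phi|)$ rounds (Freund and Schapire 1999).

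Let $\Gamma$ be this average, and define

$$V_i(a)=\sum_{a'}\Gamma_{aa'}X_i^{(a')}.$$

The *fitted model* draws $W$ uniformly from $[n]$ and then draws $\tilde X_i\sim V_i(W)$ independently over $i$.

**Proposition 1.** Assume (1), and let $n\ge CK^2b^{2t+2}\log p$ for a suitable absolute constant $C$. With probability at least $0.97$ over the sample, $W$ can be coupled with $Z$ so that

$$\mathbb E\|V_i(W)-u_i(Z)\|_1\le\eta$$

for all but at most $b$ features $i$.

The proof is in Supplementary material B. The procedure does not know which features are fitted badly.

### 3.4. Feature Ranking From the Fitted Model

For $i\notin S$, the fitted gain is

$$\tilde g(i\mid S)=H(\tilde X_i\mid\tilde X_S)-H(\tilde X_i\mid W).$$

It is small for pure noise, and also for a feature whose signal is already explained by $S$. It therefore expresses the diversity rule. We randomize among the leading candidates to avoid the few badly fitted features.

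**Algorithm 1.** Ranking the first $M$ features with accuracy $\varepsilon$

1. Set $\gamma=\varepsilon/(4M)$ and $\eta=\gamma^2/(2ML^2)$. Compute the fitted model with the smallest $n$ allowed by Proposition 1. Set $S_0=\emptyset$.
2. For $j=1,\dots,M$:
   - (a) Estimate $\tilde g(i\mid S_{j-1})$ to within $\gamma$ for all $i\notin S_{j-1}$ by simulating the fitted model.
   - (b) Take as candidates the $20Mb$ unranked features with the largest estimates, or all unranked features if there are fewer.
   - (c) Give rank $j$ to a uniformly chosen candidate $i_j$, and set $S_j=S_{j-1}\cup\{i_j\}$.

## 4. Theoretical Properties and Discussions

### 4.1. Theoretical Properties

**Theorem 1.** Assume (1). Let $t\ge1$, $1\le M\le p$, $\varepsilon\in(0,1)$, and $\Lambda=tLM/\varepsilon$. The following hold for an absolute constant $C$.

(i) Algorithm 1 uses at most $K^6\Lambda^{Ct}\log p$ observations of $X$ and $p^{2t}(K\Lambda^t\log p)^C$ arithmetic operations.

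(ii) With probability at least $0.9$, for each $m\le M$ there is a set $E_m$ of at most $f=K^{1/t}\Lambda^C$ features such that

$$I(Y;X_T\mid X_{S_m})\le\frac{|T|\,H(Z)}m+\varepsilon\tag{5}$$

for every $Y$ satisfying (1) and every $T\subseteq[p]\setminus E_m$ with $|T|\le M$. In particular,

$$I(Y;X_{S_m})\ge I_{k,f}-\frac{k\log K}{m}-\varepsilon\qquad\text{for all } k,m\le M.$$

The proof is in Supplementary material C. The ranking uses no quality measurements and serves all quality variables at once.

Inequality (5) also controls prediction. Given $X_{S_m}$, one can draw a substitute for $X_T$ from its conditional distribution. By Pinsker's inequality, this changes the risk of any predictor, under any loss in $[0,1]$, by at most the square root of half the right side of (5).

We next use $Y$ to select at most $k$ features, and we determine the cost. A *statistical query* of tolerance $\tau$ submits a function $\psi(x,y)\in[-1,1]$ and receives any number within $\tau$ of $\mathbb E\psi(X,Y)$. Queries may be adaptive and may involve all the features.

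**Theorem 2.** Assume (1) with $Y\in[L]$. Fix $k,t\ge1$ and $\varepsilon\in(0,1/2]$, and put $\nu=\min(k,2t)$. There is a constant $C_0=C_0(k,t,L,\varepsilon)$ with the following properties.

(i) If $f\ge C_0K^{1/t}$, an algorithm using $O(p^\nu)$ queries returns a set $S$ with $|S|\le k$ and

$$I(Y;X_S)\ge I_{k,f}-\varepsilon.\tag{6}$$

It can be implemented, with success probability $0.9$, from $O(\log p)$ observations in time $O(p^\nu\log p)$. The tolerance and the implied constants depend only on $K,L,k,t,\varepsilon$.

(ii) Suppose that $K\ge C_0(f+1)^{t-1}$. Put $q=\nu(f+1)$ and let $p\ge q^2$. Consider a randomized algorithm that uses queries of tolerance $\tau$, returns at most $p/(10q)$ features, and achieves (6) with probability at least $1/2$ in every model (1). Its worst-case number of queries is at least

$$\frac{\tau^2}{20}\Big(\frac p{q^2}\Big)^{\nu}.$$

(iii) For every $K$, the algorithm in (i) with $t=1$ achieves $I(Y;X_S)\ge I(Y;X_T)-\varepsilon$ whenever $|T|\le k$ and the members of $T$ have distinct duplicates outside $T$. Here $j$ is a duplicate of $i$ if $u_j=u_i$.

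The proofs are in Supplementary materials D and E.

When the conditions of (i) and (ii) both hold, the query complexity at any sufficiently small fixed tolerance is $\Theta(p^\nu)$ as $p\to\infty$. If $f=\lfloor K^\alpha\rfloor$ and $1/\alpha$ is not an integer, both hold for large $K$ with $t=\lceil1/\alpha\rceil$:

| Redundancy $f=\lfloor K^\alpha\rfloor$ | Order of the number of queries |
|---|---|
| $\alpha>1$ | $p^{\min(k,2)}$ |
| $1/2<\alpha<1$ | $p^{\min(k,4)}$ |
| $1/3<\alpha<1/2$ | $p^{\min(k,6)}$ |
| $1/t<\alpha<1/(t-1)$ | $p^{\min(k,2t)}$ |

Statement (ii) allows long lists, so it also applies to rankings. Statement (iii) shows that designed redundancy is much more effective than worst-case redundancy. For fixed $K$, one independent duplicate of each relevant sensor makes interactions of every order accessible with quadratically many queries.

The constants in Theorem 2(i) are exponential in a power of $K$. Theorem 1 avoids this by returning a longer list, and some such loss appears necessary. We use the following hypothesis.

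*Noisy sparse parity hypothesis.* For each $C$ there is a $k_0$ with the following property. Let $x$ be uniform on $\{0,1\}^N$, and let $y$ be the parity of an unknown set of $k_0$ coordinates, flipped with probability $0.1$. No algorithm running in time $O(N^C)$ recovers the set from independent examples with probability $1/3$ for all large $N$.

**Proposition 2.** Under this hypothesis, for every $C\ge1$ there are $c>0$ and $k_0$ such that the following holds for each fixed $k\ge k_0$. No algorithm that observes $(X,Y)$ and runs in time $O((pK)^C)$ can return at most $ck\log K$ features with $I(Y;X_S)\ge I_{k,K}-0.1$, with probability at least $1/2$, in all models (1) with $L=3$.

The proof is in Supplementary material F.

### 4.2. An Illustration of the Limits of Pairwise Rankings

Let $Z$ consist of $r+2$ independent fair bits, so that $K=2^{r+2}$. Let $Y$ be the sum of the last two bits modulo 2. Form one group of features for each nonzero parity of the first $r$ bits, and one group for each of the last two bits. Each group contains $f+1$ identical features, so $I_{2,f}=\log2$.

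Features in different groups are pairwise independent, and each is independent of $Y$. Permuting the $2^r+1$ groups therefore changes no bivariate distribution. Consider any ranking determined by these distributions, such as the population version of SpaDC, mRMR, or HSIC Lasso. Under a random permutation, its first $m$ features meet both relevant groups with probability at most $(4m/K)^2$. Otherwise they are jointly independent of $Y$.

Such rankings thus need order $K$ features, however large $f$ is. For large $f$, Algorithm 1 with $t=1$ needs only $O(\log K/\varepsilon)$ features, at nearly quadratic cost in $p$.

### 4.3. Discussion

*Many features.* Divide the features into $G\le p/2$ groups of nearly equal size, and keep only the contrasts within groups. The proof of Proposition 1 applies within each group, so at most $Gb$ features are fitted badly. With $20MGb$ candidates, Theorem 1 then holds with $f$ multiplied by $G$ and with $p^{2t}$ replaced by $G\lceil p/G\rceil^{2t}$. If the signal survives the loss of a fixed fraction of all features, the cost is nearly linear in $p$.

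*Continuous root causes.* For the ranking result, smoothness can replace finiteness of the state.

**Proposition 3.** Assume the independence in (1) with $Z\in[0,1]^r$. Suppose that $\|u_i(z)-u_i(z')\|_1\le\kappa\|z-z'\|_\infty$ for all $i,z,z'$, with $r$ and $\kappa\ge1$ known. Let $1\le t\le r$ and $\Lambda=r\kappa LM/\varepsilon$. With suitable tuning, Algorithm 1 satisfies (5) as in Theorem 1(ii), with $f=\Lambda^{Cr/t}$ and with $H(Z)$ replaced by $Cr\log\Lambda$. It uses at most $\Lambda^{Cr^2}\log p$ observations and $p^{2t}(\Lambda^{r^2}\log p)^C$ operations.

The proof is in Supplementary material G.

*Limitations.* The polynomial factors are large, and we make no claim about performance at practical sample sizes. Theorem 2(ii) concerns statistical queries only. For related problems, fast matrix multiplication lowers the exponent below the query bound by a constant factor (Valiant 2015). Within a constant factor of each threshold $K^{1/t}$, the exponent is determined only to lie between two adjacent steps.

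## 5. Conclusions

In the root-cause model, the redundancy that a diverse ranking removes is also what makes interactions affordable. A signal that survives the loss of about $K^{1/t}$ features can be found at the cost of searching $2t$-tuples, and this rate of exchange is exact for statistical queries. Two directions remain: reducing the polynomial factors to a practical size, and allowing dependence among sensor errors.

## Supplementary Materials

### A. Two Lemmas

The parameters in (3) satisfy

$$K^{1/(2t)}\sqrt{2tb}\le\theta b,\qquad 2e^{-2\theta^2b}\le\frac{\theta\rho}{2K}.\tag{7}$$

The first inequality is immediate. For the second, let $A=t^2K^{1/t}/\theta\ge50$. Then $2\theta^2b\ge16A$. Using $b\le9t^2K^{1/t}\theta^{-3}$ and $\log K\le tK^{1/t}$,

$$\log(32K^2b^t/\theta)\le\log32+3\log K+t\log9+2t\log t+(3t+1)\log(1/\theta)\le11A.$$

**Lemma 1.** Let two pairs $(A,B)$ and $(A',B')$ on the same finite sets, with $A,A'\in[L]$, be within total variation $\delta$. Then $|H(A\mid B)-H(A'\mid B')|\le L\sqrt\delta$.

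*Proof.* For $\delta\le1-1/L$, Alhejji and Smith (2020) bound the difference by $\delta\log(L-1)+h(\delta)$, where $h$ is binary entropy. Now use $h(\delta)\le2\sqrt\delta$ and $\log(L-1)\le L-2$. For larger $\delta$, the difference is at most $\log L\le L\sqrt\delta$. ∎

For a set $B$ of $b$ features, write $\langle v,w\rangle=\sum_{i\in B}v_i^\top w_i$ and

$$\Xi_B(z,x)=\max_{z_0}|\langle u(z_0),x-u(z)\rangle|\le b.$$

**Lemma 2.** Let $(Z,X,Z',X')$ be states and feature vectors with an arbitrary joint distribution. Suppose that $|\mathbb E\phi(X,X')|\le\lambda$ for every contrast supported in $B$. Suppose also that $\mathbb E\,\Xi_B(Z,X)$ and $\mathbb E\,\Xi_B(Z',X')$ are at most $2\theta b$. Then

$$\frac1b\sum_{i\in B}\mathbb E\|u_i(Z)-u_i(Z')\|_1\le0.7\eta.$$

*Proof.* Fix a state $z_0$ and put $w_i=u_i(z_0)^\top(X_i-X_i')\in[-1,1]$. Given $w$, let $\sigma_i\in\{-1,1\}$ be independent with means $w_i$. Each $u_i(z_0)$ is a probability vector. Hence, for $J\subseteq B$ with $|J|\in\{2,4,\dots,2t\}$, the product $\prod_{i\in J}w_i$ is a convex combination of contrasts, and $|\mathbb E\prod_{i\in J}\sigma_i|\le\lambda$.

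Expand $(\sum_{i\in B}\sigma_i)^{2t}$. At most $(2t-1)!!\,b^t\le(tb)^t$ terms contain every index an even number of times. Every other term reduces to a product over such a set $J$. By Jensen's inequality,

$$\mathbb E\langle u(z_0),X-X'\rangle^{2t}\le\mathbb E\Big(\sum_{i\in B}\sigma_i\Big)^{2t}\le(tb)^t+\lambda b^{2t}\le(2tb)^t.$$

Summing over the states and using (7) gives $\mathbb E\max_{z_0}|\langle u(z_0),X-X'\rangle|\le\theta b$.

Let $D=u(Z)-u(Z')$. Then

$$D=(X-X')-(X-u(Z))+(X'-u(Z')),\qquad \langle D,D\rangle\le2\max_{z_0}|\langle u(z_0),D\rangle|.$$

Thus $\mathbb E\langle D,D\rangle\le10\theta b$. By the Cauchy–Schwarz inequality, the required average is at most $\sqrt{10L\theta}\le0.7\eta$. ∎

### B. Proof of Proposition 1

Let $Z^{(a)}$ be the state of observation $a$, and let $\xi^{(a)}=X^{(a)}-u(Z^{(a)})$. We exhibit three events, each of probability at least $0.99$. In checking the sample size, we use $b\ge\max(t,L/\theta,\theta^{-2},\log K)$.

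*The optimum of (4) is at most $\lambda/2$.* Condition on the states, and call a state large if it occurs at least $\rho n$ times. Match an observation with a large state uniformly to all observations with that state. Match every other observation uniformly to the whole sample. This matching is feasible.

Rows of the second kind contribute at most $K\rho=\lambda/8$ to the average of any contrast. The contribution of the other rows has mean zero, and changing one observation changes it by at most $4/n$. By McDiarmid's inequality, it exceeds $\lambda/4$ with probability at most $e^{-n\lambda^2/128}$. A union bound over $\Phi$ proves the claim. Since $\Phi$ contains both signs, the computed $\Gamma$ makes every contrast average at most $\lambda$ in absolute value.

*No feasible matching accumulates much noise.* For each set $B$ of size $b$, consider the vectors $u(z)$ restricted to $B$, together with all vectors in $\{0,1\}^{B\times[L]}$. For each such vector $w$, Hoeffding's inequality and (7) give

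$$\mathbb P\big(|\langle w,\xi^{(a)}\rangle|>\theta b\big)\le\theta\rho/(2K).$$

By the Chernoff bound, more than $n\theta\rho/K$ observations have this property with probability at most $e^{-n\theta\rho/(6K)}$. There are at most $p^b(K+2^{bL})$ pairs $(B,w)$, so with probability $0.99$ this happens for none of them.

Now average over observations with any probability weights bounded by $1/(\rho n)$. For each $B$, the observations with $\Xi_B>\theta b$ have total weight at most $\theta$. Hence the average of $\Xi_B$ is at most $2\theta b$. The same bound holds for the average of $|\langle w,\xi^{(a)}\rangle|$ for each binary $w$.

Put $\zeta^{(a)}=\sum_{a'}\Gamma_{aa'}\xi^{(a')}$. The entries of each $\zeta_i^{(a)}$ sum to zero, so

$$\sum_{i\in B}\|\zeta_i^{(a)}\|_1=2\max_{w\text{ binary}}\langle w,\zeta^{(a)}\rangle\le4\theta b.$$

*The empirical law of the states is within total variation $\theta$ of the law of $Z$.* The expected distance is at most $\frac12\sqrt{K/n}$, so Markov's inequality suffices.

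Fix a sample in all three events. Draw $W$ uniformly from $[n]$, and draw $W'$ from row $W$ of $\Gamma$. Lemma 2 applies to $(Z^{(W)},X^{(W)},Z^{(W')},X^{(W')})$ for every $B$. Moreover,

$$V_i(W)-u_i(Z^{(W)})=\mathbb E\big[u_i(Z^{(W')})-u_i(Z^{(W)})\mid W\big]+\zeta_i^{(W)}.$$

Couple $W$ with $Z$ so that $\mathbb P(Z\ne Z^{(W)})\le\theta$. Then, for every $B$ of size $b$,

$$\frac1b\sum_{i\in B}\mathbb E\|V_i(W)-u_i(Z)\|_1\le0.7\eta+6\theta\le\eta.$$

The coupling does not depend on $B$, so there cannot be $b$ features with error above $\eta$. ∎

### C. Proof of Theorem 1

*Cost.* The sample bound follows from $b^{2t+2}\le b^{4t}$ and (3). Solving (4) takes $O(n)$ rounds of $O(tn^2|\Phi|)$ operations.

The term $H(\tilde X_i\mid W)$ is computed directly. To estimate $H(\tilde X_i\mid\tilde X_S)$, draw $\tilde X_S$, compute the posterior of $W$, and record the entropy of the resulting distribution of $\tilde X_i$. One draw serves all $i$ and costs $O(npL)$. By Hoeffding's inequality, $O(L^2\gamma^{-2}\log(pM))$ draws per step make all estimates accurate to $\gamma$ with probability $0.99$. This proves (i).

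*Accuracy of the gains.* We prove (ii) with $|E_m|\le21Mb$. If $p\le21Mb$, take $E_m=[p]$. Otherwise, call a feature good if it satisfies the bound in Proposition 1. Each step selects a bad feature with probability at most $1/(20M)$. So, with probability at least $0.9$, the conclusion of Proposition 1 holds, all estimates are accurate, and all selected features are good. We work on this event.

For $i\notin S$, define the true gain

$$g(i\mid S)=I(X_i;Z\mid X_S)=H(X_i\mid X_S)-H(X_i\mid Z).$$

It decreases as $S$ grows. Suppose that $S\cup\{i\}$ consists of at most $M$ good features. Coupling them one at a time shows that their true and fitted laws are within total variation $M\eta/2$. Lemma 1 and Jensen's inequality give

$$|g(i\mid S)-\tilde g(i\mid S)|\le L\sqrt{M\eta/2}+L\sqrt{\eta/2}\le\gamma.$$

Thus every estimate for a good feature is within $2\gamma$ of its true gain.

*Coverage.* By the chain rule,

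$$\sum_{j\le m}g(i_j\mid S_{j-1})=I(X_{S_m};Z)\le H(Z).$$

Choose $j\le m$ whose term is at most $H(Z)/m$. Let $E_m$ consist of the bad features and the candidates at step $j$. A feature $i\notin E_m\cup S_m$ had an estimate no larger than that of $i_j$ at this step. Therefore

$$g(i\mid S_m)\le g(i\mid S_{j-1})\le H(Z)/m+4\gamma.$$

Finally, (1) and subadditivity of entropy give

$$I(Y;X_T\mid X_{S_m})\le I(Z;X_T\mid X_{S_m})\le\sum_{i\in T\setminus S_m}g(i\mid S_m).$$

Since $4\gamma|T|\le\varepsilon$, this proves (5). The last assertion follows from $I(Y;X_T)\le I(Y;X_{S_m})+I(Y;X_T\mid X_{S_m})$. ∎

### D. Proof of Theorem 2(i) and (iii)

Here "bounded" and "fixed" mean independent of $p$. The joint law of a bounded number of variables can be learned to any fixed accuracy with a bounded number of indicator queries of fixed tolerance. By uniform continuity, so can their entropies.

We use only such indicator queries. There are $p^{O(1)}$ possible ones, so Hoeffding's inequality shows that $O(\log p)$ observations answer all of them simultaneously with probability $0.9$.

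If $k\le2t$, exhaustive search proves both statements. Otherwise, put $\eta=\varepsilon^2/(24kL^2)$, define $\theta,b,\lambda$ by (3), and put $\delta=\lambda^2/16$. Taking $C_0\ge9t^2\theta^{-3}$ ensures that $f\ge b$ in (i).

*Step 1: Constructing replicates.* Start with $R=\emptyset$. For all $i\notin R$ and $J\subseteq[p]\setminus(R\cup\{i\})$ with $|J|\le2t-1$, estimate $I(X_i;X_J\mid X_R)$ to within $\delta/2$. If some estimate is at least $3\delta/2$, add that $i$ to $R$ and repeat.

By (1), $I(X_i;X_J\mid X_R)\le I(X_i;Z\mid X_R)$. Each addition therefore increases $I(X_R;Z)$ by at least $\delta$. The process stops with $|R|\le\delta^{-1}\log K$ after $O(p^{2t})$ queries. At that point, all the informations in question are at most $2\delta$.

Let $(Z,X)$ and $(Z',X')$ be conditionally independent copies given $W=X_R$. Consider a contrast on a set $\{i\}\cup J$ disjoint from $R$. Given $W=w$, let $P_w$ be the law of $(X_i,X_J)$, and let $Q_w$ be the product of the laws of $X_i$ and $X_J$. The contrast has mean zero under $Q_w\otimes Q_w$. By Pinsker's and Jensen's inequalities,

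$$|\mathbb E\phi(X,X')|\le4\,\mathbb E\,\mathrm{TV}(P_W,Q_W)\le4\sqrt\delta=\lambda.$$

Both copies have the true marginal law. Hoeffding's inequality and (7) thus give $\mathbb E\,\Xi_B\le\theta b+2Kbe^{-2\theta^2b}\le2\theta b$ for each copy.

Call $i\notin R$ good if $\mathbb E\|u_i(Z)-u_i(Z')\|_1\le\eta$, and let $E$ be the set of other features outside $R$. Lemma 2 gives $|E|<b$. For $i\notin R$, the law of $X_i$ given $W$ is $V_i(W)=\mathbb E[u_i(Z')\mid W,Z]$. Hence every good feature satisfies $\mathbb E\|V_i(W)-u_i(Z)\|_1\le\eta$.

*Step 2: Reducing to a bounded set.* For each $i\notin R$, estimate the table $\mathbb P(W=w,X_i=l)$ to within $\eta/2$ in $\ell_1$. This takes $O(p)$ queries. Let $\hat\Delta(i,j)$ be the $\ell_1$ distance between estimated tables, and let $\Delta(i,j)=\mathbb E\|u_i(Z)-u_j(Z)\|_1$. For good $i$ and $j$, these differ by at most $3\eta$.

Greedily choose a maximal set of centers with pairwise $\hat\Delta>4\eta$, and assign each feature to a center within $4\eta$. Good centers have pairwise $\Delta>\eta$. Rounding the entries of $u_i$ down to multiples of $\eta/L$ therefore shows that there are at most $b+(1+L/\eta)^{KL}$ centers.

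Retain $R$, together with $b+k$ members of each cluster, or the whole cluster if it is smaller. The retained set has bounded size.

*Step 3: Searching that set.* Estimate the information about $Y$ in every retained subset of size at most $k$ to within $\varepsilon/4$, and return the best subset $S$.

Let $T\cap E=\emptyset$ and $|T|\le k$. A discarded member of $T$ is good and lies in a cluster with at least $k$ good retained members. We can therefore replace the discarded members by distinct good retained members of their clusters, none already in $T$. Call the resulting set $T'$.

Each replacement has $\Delta\le11\eta$. By (1), the laws of $(Y,X_T)$ and $(Y,X_{T'})$ are within total variation $6k\eta$. Lemma 1 gives

$$I(Y;X_{T'})\ge I(Y;X_T)-L\sqrt{6k\eta}=I(Y;X_T)-\varepsilon/2.$$

Thus $I(Y;X_S)\ge I(Y;X_T)-\varepsilon$. Since $|E|\le f$, statement (i) follows.

*Duplicates.* Suppose that duplicates $i$ and $j$ both lie outside $R$. Conditioning on $(W,Z,Z')$ gives

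$$\mathbb E\|u_i(Z)-u_i(Z')\|_2^2=\mathbb E\,(X_i-X_i')^\top(X_j-X_j')\le L\lambda.$$

The expected $\ell_1$ norm is then at most $L\sqrt\lambda\le\eta$, so both features are good. Every duplicate pair therefore has a member outside $E$. Replacing members of $T\cap E$ by their duplicates leaves $I(Y;X_T)$ unchanged, and Step 3 proves (iii). ∎

### E. Proof of Theorem 2(ii)

*An algebraic construction.* Let $s=\lfloor(\nu-1)/2\rfloor\le t-1$. Choose $N_0>\nu^2$, depending only on $\nu$, such that $\binom{N-1}{s+1}>N^s$ for all $N\ge N_0$. Let $N$ be the smallest power of two that is at least $N_0(f+1)$. For $a$ in the field $\mathbb F_N$, put

$$v(a)=(a,a^3,\dots,a^{2s-1}),$$

regarded as a binary vector of length $s\log_2N$. It is empty when $s=0$.

Call $A\subseteq\mathbb F_N\setminus\{0\}$ *balanced* if $\sum_{a\in A}v(a)=0$. Squaring is additive in $\mathbb F_N$, so this is equivalent to $\sum_{a\in A}a^j=0$ for $1\le j\le2s$. By the Vandermonde determinant, a nonempty balanced set has more than $2s$ elements.

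By the choice of $N$, two distinct sets of $s+1$ nonzero elements have the same sum of $v$. Their symmetric difference is nonempty, balanced, and of even size, so it has exactly $2s+2$ elements. If $\nu$ is even, this size is $\nu$.

If $\nu$ is odd, translate the set by one of its elements and delete zero. The power sums still vanish, by the binomial theorem and the even size of the original set. In both cases, we obtain a balanced set $A_0$ of size $\nu$.

Every dilate $cA_0$ with $c\ne0$ is balanced, and it meets $c'A_0$ for at most $\nu^2$ values of $c'$. We can therefore choose disjoint dilates $T_0,\dots,T_f$. Label the elements of each dilate by $1,\dots,\nu$, and write $\ell(a)$ for the label of $a$.

*The model.* Let $Z=(\omega,\omega')$ be uniform on $\mathbb F_2^{s\log_2N}\times\mathbb F_2^\nu$. Define $q$ planted features and the quality variable by

$$X_a=\omega^\top v(a)+\omega'_{\ell(a)}\quad(a\in T_0\cup\dots\cup T_f),\qquad Y=\omega'_1+\dots+\omega'_\nu.$$

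Place the planted features in $[p]$ by a uniformly random injection. Let all other features be independent fair bits.

The number of states is $2^\nu N^s\le2^\nu(2N_0(f+1))^{t-1}$, which is at most $K$ if $C_0$ is large enough. Also, $Y=\sum_{a\in T_j}X_a$ for every $j$, so $I_{k,f}=\log2$. A set satisfying (6) must therefore contain a planted feature.

Call a nonempty sum of variables that vanishes identically a *relation*. In a relation containing $Y$, each label occurs an odd number of times, so at least $\nu$ features occur. In a relation without $Y$, the features form a balanced set of even size, so at least $2s+2\ge\nu$ features occur. Only planted features occur in relations, and each set of them gives at most one relation.

*The query bound.* Let $P_0$ be uniform on $\{0,1\}^{p+1}$. For each placement, $(X,Y)$ is uniform on a subspace. Its density with respect to $P_0$ is one plus the sum of the Fourier characters of the relations. Thus $\mathbb E\psi-\mathbb E_{P_0}\psi$ is the sum of the corresponding Fourier coefficients of $\psi$.

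For a relation with $j$ features, the set of positions is uniform over $\binom pj$ possibilities. By Parseval's identity, its coefficient has mean square at most $\binom pj^{-1}$ over the placement. By Minkowski's inequality, the root mean square of $\mathbb E\psi-\mathbb E_{P_0}\psi$ is at most

$$\sum_{j=\nu}^q\binom qj\binom pj^{-1/2}\le\sum_{j\ge\nu}\frac{(q^2/p)^{j/2}}{\sqrt{j!}}\le2.5\,(q^2/p)^{\nu/2}.$$

So $\mathbb E_{P_0}\psi$ is a valid answer except with probability $7\tau^{-2}(q^2/p)^\nu$.

Let the oracle give this answer whenever it is valid. Suppose that the algorithm makes at most $Q$ queries. Fix its random choices and run it with the answers from $P_0$. Its queries and output then do not depend on the placement. An output of the permitted size contains a planted feature with probability at most $1/10$. Averaging over the random choices gives

$$\tfrac12\le\tfrac1{10}+7Q\tau^{-2}(q^2/p)^\nu,$$

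which proves the bound. ∎

### F. Proof of Proposition 2

Take $k_0$ from the hypothesis for the exponent $3C+3$, and let $c=1/(16k_0)$ and $r=\lfloor k/k_0\rfloor$. Draw $N$ noisy parity examples $(x^{(a)},y^{(a)})$ with unknown support $T$, and regard them as a fixed table.

Let $Z=(j,a)$ be uniform on $[r]\times[N]$, so that $K=rN$, and let $Y=y^{(a)}$. Feature $(j',i)$ equals $x_i^{(a)}$ if $j'=j$ and is blank otherwise. Include $K+1$ copies of each feature. Then (1) holds, $p=O(N^2)$, and we can simulate observations from this model.

Consider all $A\subseteq[N]$ with $|A|\le\frac12\log_2N$. There are $e^{O(\sqrt N)}$ events determined by some such $(x_A,y)$. By Hoeffding's inequality, with probability tending to one, all the laws of $(x_A,y)$ in the table are within total variation $N^{-1/5}$ of their population laws.

By Lemma 1, the information about $Y$ in such an $x_A$ is uniformly $o(1)$ unless $A\supseteq T$. For $A=T$, it is $\log2-h(0.1)+o(1)>0.36$. Taking $T$ in all $r$ blocks shows that $I_{k,K}>0.36$.

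Suppose that the algorithm succeeds, so that $I(Y;X_S)>0.26$. For large $N$, we have $|S|\le ck\log K\le\frac r8\log_2N$. Hence at most a quarter of the blocks contain more than $\frac12\log_2N$ selected features. If none of the other blocks contained all of $T$, then, because $j$ is independent of $Y$,

$$I(Y;X_S)\le I(Y;X_S\mid j)\le\tfrac14\log2+o(1)<0.26.$$

So one of those blocks contains $T$. Test all $k_0$-subsets of the selected coordinates in each such block. Only $T$ has a parity agreeing with more than 70% of the labels. This recovers $T$ in time $O(N^{3C+3})$ with probability at least $1/2-o(1)$, contradicting the hypothesis. ∎

### G. Proof of Proposition 3

Define $\gamma,\eta,\theta$ as before, with $\varepsilon/2$ in place of $\varepsilon$. Partition $[0,1]^r$ into $K=\lceil\kappa/\theta\rceil^r$ equal coarse cubes, and choose a representative in each. Put $b=\lceil\Lambda^{C_1r/t}\rceil$ and $\lambda=b^{-t}$. Also partition $[0,1]^r$ into $K'=\lceil8\kappa/\lambda\rceil^r$ equal fine cubes, and put $\rho=\lambda/(8K')$.

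Since $\log K'=O(C_1r^2\log\Lambda)$, both inequalities in (7) hold for a large absolute constant $C_1$. Take $n$ to be the smallest multiple of $1/\rho$ above a large constant times $KK'b^{2t+2}\log p$. The earlier proofs then need four changes.

1. In $\Xi_B$, in Lemma 2, and in the noise bound of part B, let $z_0$ range over the coarse representatives. Replacing $u(Z)$ and $u(Z')$ by their representatives adds $2\theta b$ to the bound on $\langle D,D\rangle$. Lemma 2 still holds because $\sqrt{12L\theta}\le0.7\eta$.

2. In bounding the optimum of (4), match within fine cubes. A contrast between two observations in the same cube has mean at most $\lambda/8$. The optimum is therefore at most $\lambda/8+\lambda/8+\lambda/4=\lambda/2$.

3. Couple $Z$ and $Z^{(W)}$ to lie in the same fine cube except with probability $\theta$. This adds $\lambda/8\le\theta$ to the final error in part B, and $0.7\eta+7\theta\le\eta$.

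4. In part C, let $U$ be the coarse cube containing $Z$. By Lemma 1,
$$I(X_{S_m};Z)\le H(U)+\sum_{i\in S_m}\big[H(X_i\mid U)-H(X_i\mid Z)\big]\le\log K+mL\sqrt\theta.$$
The last term adds at most $ML\sqrt\theta\le\varepsilon/2$ to (5).

Finally, $\log K=O(r\log\Lambda)$ and $21Mb\le\Lambda^{Cr/t}$. The sample and operation counts follow as in part C. ∎

## References

Alhejji, M. A., and Smith, G. (2020), "A Tight Uniform Continuity Bound for Equivocation," in *IEEE International Symposium on Information Theory*.

Alon, N., Babai, L., and Itai, A. (1986), "A Fast and Simple Randomized Parallel Algorithm for the Maximal Independent Set Problem," *Journal of Algorithms*, 7, 567–583.

Azadkia, M., and Chatterjee, S. (2021), "A Simple Measure of Conditional Dependence," *The Annals of Statistics*, 49, 3070–3102.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. (1994), "Weakly Learning DNF and Characterizing Statistical Query Learning Using Fourier Analysis," in *STOC*.

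Chen, S., and Moitra, A. (2019), "Beyond the Low-Degree Algorithm: Mixtures of Subcubes and Their Applications," in *STOC*.

Chen, Y., Hassani, S. H., and Krause, A. (2017), "Near-Optimal Bayesian Active Learning With Correlated and Noisy Tests," in *AISTATS*.

Diakonikolas, I., Kane, D. M., Karmalkar, S., Pensia, A., and Pittas, T. (2022), "List-Decodable Sparse Mean Estimation via Difference-of-Pairs Filtering," arXiv:2206.05245.

Feldman, J., O'Donnell, R., and Servedio, R. A. (2008), "Learning Mixtures of Product Distributions Over Discrete Domains," *SIAM Journal on Computing*, 37, 1536–1564.

Freund, Y., and Schapire, R. E. (1999), "Adaptive Game Playing Using Multiplicative Weights," *Games and Economic Behavior*, 29, 79–103.

Gordon, S. L., Jahn, E., Mazaheri, B., Rabani, Y., and Schulman, L. J. (2023), "Identification of Mixtures of Discrete Product Distributions in Near-Optimal Sample and Time Complexity," arXiv:2309.13993.

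Hopkins, S. B., and Li, J. (2018), "Mixture Models, Robustness, and Sum of Squares Proofs," in *STOC*.

Kazemi, E., Zadimoghaddam, M., and Karbasi, A. (2018), "Scalable Deletion-Robust Submodular Maximization: Data Summarization With Privacy and Fairness Constraints," in *ICML*.

Kearns, M. (1998), "Efficient Noise-Tolerant Learning From Statistical Queries," *Journal of the ACM*, 45, 983–1006.

Kothari, P. K., Steinhardt, J., and Steurer, D. (2018), "Robust Moment Estimation and Improved Clustering via Sum of Squares," in *STOC*.

Krause, A., and Guestrin, C. (2005), "Near-Optimal Nonmyopic Value of Information in Graphical Models," in *UAI*.

Li, R., Zhong, W., and Zhu, L. (2012), "Feature Screening via Distance Correlation Learning," *Journal of the American Statistical Association*, 107, 1129–1139.

Liu, K., and Ruan, F. (2020), "A Self-Penalizing Objective Function for Scalable Interaction Detection," arXiv:2011.12215.

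Montanari, A. (2008), "Estimating Random Variables From Random Sparse Observations," *European Transactions on Telecommunications*, 19, 385–403.

Peng, H., Long, F., and Ding, C. (2005), "Feature Selection Based on Mutual Information: Criteria of Max-Dependency, Max-Relevance, and Min-Redundancy," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 27, 1226–1238.

Raghavendra, P., and Tan, N. (2012), "Approximating CSPs With Global Cardinality Constraints Using SDP Hierarchies," in *SODA*.

Rao, C. R. (1947), "Factorial Experiments Derivable From Combinatorial Arrangements of Arrays," *Supplement to the Journal of the Royal Statistical Society*, 9, 128–139.

Valiant, G. (2015), "Finding Correlations in Subquadratic Time, With Applications to Learning Parities and the Closest Pair Problem," *Journal of the ACM*, 62, Article 13.

Wang, A., Du, J., Zhang, X., and Shi, J. (2022), "Ranking Features to Promote Diversity: An Approach Based on Sparse Distance Correlation," *Technometrics*, 64, 384–395.

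Yamada, M., Jitkrittum, W., Sigal, L., Xing, E. P., and Sugiyama, M. (2014), "High-Dimensional Feature Selection by Feature-Wise Kernelized Lasso," *Neural Computation*, 26, 185–207.
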